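# A Short Convergence Proof for the Lin–Fukushima Regularization Method under MPCC-MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, and Schwartz proved that a limit of stationary points of the Lin–Fukushima relaxation, as the relaxation parameter tends to zero, is C-stationary whenever it satisfies MPCC-MFCQ. We give a simpler, self-contained proof under the same assumptions. It rests on one homogeneous identity for the multipliers, which yields both the support conditions and the sign condition of C-stationarity in a single passage to the limit. Under MPCC-MFCQ, the same argument shows that the associated MPCC multipliers are bounded, and that the relaxed problems satisfy standard MFCQ locally for small parameters.

**Key Words:** Complementarity constraints, Lin–Fukushima relaxation, C-stationarity, Fritz John conditions

**Mathematics Subject Classification:** 65K05, 90C30, 90C33

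## 1 Introduction

Let $f,g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$ be continuously differentiable. This note concerns the *mathematical program with complementarity constraints* (MPCC)

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g_i(x)\le 0 && (i=1,\dots,m),\\
& h_i(x)=0 && (i=1,\dots,p),\\
& G_i(x)\ge0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)=0 && (i=1,\dots,l).
\end{aligned}\tag{1}
$$

Complementarity constraints are incompatible with the Mangasarian–Fromovitz constraint qualification (MFCQ). Relaxation methods, which go back to Scholtes [11], therefore solve a sequence of better behaved programs whose feasible sets approach that of (1). A comparison of such methods is given in [3].

For the relaxation of Lin and Fukushima [6], C-stationarity of limit points was first established under MPCC-LICQ. Hoheisel, Kanzow, and Schwartz [2, Theorem 4.1] showed that MPCC-MFCQ is enough. Later work treats inexact solutions of the relaxed programs [4, 5] and analyzes MPCC algorithms through sequential optimality conditions [1, 9].

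Our purpose is to simplify the proof of the theorem in [2]. The original proof is the simplest earlier one known to us. It

- determines the signs of the factors in each active relaxed constraint,
- truncates the multipliers according to the index sets of the limit point, which creates four remainder sums,
- proves boundedness by a first limit argument, with a separate check that the normalized limit is not carried by the remainder terms alone, and
- takes a second limit and excludes opposite signs of the multipliers by a case analysis.

We replace these steps by the identity (5) below and one limit on the unit sphere. The identity does not refer to the limit point. Its proof uses neither the signs of the factors nor the signs of the multipliers of the relaxed complementarity constraints.

Several ingredients are known. Multiplying a relaxed multiplier by a factor of its constraint to obtain an MPCC multiplier is standard [11, 6, 2]. The description of two hyperbolas by one shift parameter also appears in the bounding scheme of Wang and Biegler [12, Section 4.1]. Giving the objective its own multiplier is the classical Fritz John device [8], which Scheel and Scholtes [10] applied to C-stationarity. Our contribution is the observation that the untruncated multipliers satisfy (5), and that this makes the steps listed above unnecessary.

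Section 2 fixes the definitions, Section 3 derives the identity, and Section 4 proves the theorem. Section 5 works through an example. As for notation, $g,h,G,H$ are the vector functions with components $g_i,h_i,G_i,H_i$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminaries

A *stationary point* of a nonlinear program is a feasible point at which the Karush–Kuhn–Tucker (KKT) conditions hold. For a feasible point $x^*$ of (1), let $I_g$, $I_G$, and $I_H$ be the sets of indices $i$ with $g_i(x^*)=0$, $G_i(x^*)=0$, and $H_i(x^*)=0$, respectively.

**Definition 2.1** *A feasible point $x^*$ of* (1) *satisfies* MPCC-MFCQ *if the vectors*

$$
\nabla h_i(x^*)\ (i=1,\dots,p),\qquad \nabla G_i(x^*)\ (i\in I_G),\qquad \nabla H_i(x^*)\ (i\in I_H)\tag{2}
$$

*are linearly independent, and some $d\in\mathbb R^n$ orthogonal to all of them satisfies $\nabla g_i(x^*)^Td<0$ for all $i\in I_g$.*

For $w=(\rho,\lambda,\mu,\gamma,\nu)\in\mathbb R\times\mathbb R^m\times\mathbb R^p\times\mathbb R^l\times\mathbb R^l$, put

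$$
L(x,w):=\rho f(x)+\lambda^Tg(x)+\mu^Th(x)-\gamma^TG(x)-\nu^TH(x).
$$

**Definition 2.2** *A feasible point $x$ of* (1) *is* C-stationary *if there is a vector $w$ with $\rho=1$ such that*

$$
\nabla_xL(x,w)=0,\qquad \lambda_i\ge0,\quad \lambda_ig_i(x)=0\quad(i=1,\dots,m),\tag{3}
$$

$$
\gamma_iG_i(x)=\nu_iH_i(x)=0,\qquad \gamma_i\nu_i\ge0\quad(i=1,\dots,l).\tag{4}
$$

Usually $\gamma_i\nu_i\ge0$ is required only where $G_i(x)=H_i(x)=0$. This is the same condition, because the equations in (4) force $\gamma_i\nu_i=0$ at every other index.

## 3 The Relaxation Scheme

For $t>0$, the relaxed program $R(t)$ of Lin and Fukushima is

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g(x)\le0,\quad h(x)=0,\\
& G_i(x)H_i(x)\le t^2,\quad (G_i(x)+t)(H_i(x)+t)\ge t^2\quad(i=1,\dots,l).
\end{aligned}
$$

Its feasible points satisfy $-t(G_i+H_i)\le G_iH_i\le t^2$, and hence $G_i+H_i\ge-t$. Any limit of such points as $t\to0$ thus satisfies $G_iH_i=0$ and $G_i+H_i\ge0$, and is feasible for (1).

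Both constraints of the $i$-th pair compare $(G_i+s)(H_i+s)$ with $t^2$, one with the shift $s=0$ and the other with $s=t$. We can therefore treat them together.

**Lemma 3.1** *Let $t>0$ and let $x$ be a stationary point of $R(t)$. Then there are $s\in\{0,t\}^l$ and a vector $w$ with $\rho=1$ that satisfy* (3) *and*

$$
\gamma_i^2\,(G_i(x)+s_i)^2\;=\;\nu_i^2\,(H_i(x)+s_i)^2\;=\;t^2\,\gamma_i\nu_i\qquad(i=1,\dots,l).\tag{5}
$$

**Proof.** Fix KKT multipliers at $x$, and let $\lambda,\mu$ be those of $g,h$. The two constraints of the $i$-th pair are not both active, since otherwise $G_iH_i=t^2$ and $G_i+H_i=-t$ at $x$, which gives $(G_i-H_i)^2=-3t^2<0$.

Discard an inactive one, whose multiplier is zero, and let $s_i$ be the shift of the other. Write $a_i:=G_i(x)+s_i$ and $b_i:=H_i(x)+s_i$. The contribution of the pair to the KKT equation is then

$$
-\delta_i\big(b_i\nabla G_i(x)+a_i\nabla H_i(x)\big)
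$$

for some $\delta_i\in\mathbb R$, and complementary slackness reads $\delta_ia_ib_i=\delta_it^2$. Hence (3) holds with $\gamma_i:=\delta_ib_i$ and $\nu_i:=\delta_ia_i$, and

$$
\gamma_ia_i=\nu_ib_i=\delta_it^2,\qquad \gamma_i\nu_i=\delta_i^2t^2.
$$

So all three expressions in (5) equal $\delta_i^2t^4$. □

## 4 Convergence Result

For $t>0$, the identity (5) implies the inequality in (4). For $t=0$, it reduces to the equations in (4). This leads directly to the theorem of Hoheisel, Kanzow, and Schwartz.

**Theorem 4.1** *Suppose that $t_k\downarrow0$, that $x^k$ is a stationary point of $R(t_k)$ for each $k$, and that $x^k\to x^*$. If $x^*$ satisfies MPCC-MFCQ, then it is a C-stationary point of* (1).

**Proof.** Let $s^k$ and $w^k$ be given by Lemma 3.1 for $x^k$ and $t_k$. Conditions (3) and (5) are invariant under positive scaling of $w$, so they also hold for the unit vectors $w^k/\|w^k\|$. A subsequence of these converges to a unit vector $w=(\rho,\lambda,\mu,\gamma,\nu)$ with $\rho\ge0$.

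By continuity, $(x^*,w)$ satisfies (3). By (5) we have $\gamma_i^k\nu_i^k\ge0$, so $\gamma_i\nu_i\ge0$. Since $t_k\to0$ and $s^k\to0$, the limit of (5) gives $\gamma_iG_i(x^*)=\nu_iH_i(x^*)=0$. Thus $(x^*,w)$ also satisfies (4).

Suppose that $\rho=0$. By (3) and (4), the equation $\nabla_xL(x^*,w)=0$ then involves only the vectors (2) and the $\nabla g_i(x^*)$ with $i\in I_g$. Its inner product with the vector $d$ of Definition 2.1 is $\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)^Td=0$, so $\lambda=0$. The linear independence of (2) now gives $w=0$, which is impossible for a unit vector.

Hence $\rho>0$, and $w/\rho$ satisfies Definition 2.2 at $x^*$. □

The two accompanying results of [2] follow from the same argument.

**Remark 4.2** Under the assumptions of Theorem 4.1, the sequence $\{w^k\}$ is bounded for every choice of the KKT multipliers. Indeed, the first component of $w^k/\|w^k\|$ is $1/\|w^k\|$, and the proof shows that it cannot tend to zero along any subsequence. If $G_i(x^*)>0$ or $H_i(x^*)>0$, then $\{\delta_i^k\}$ is bounded as well, since $\nu_i^k=\delta_i^ka_i^k$ and $\gamma_i^k=\delta_i^kb_i^k$.

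The second result is the MFCQ part of [2, Theorem 3.2]. Only here do we use the dual form of standard MFCQ, a consequence of Motzkin's theorem of the alternative [7]: MFCQ fails at a feasible point of a nonlinear program if and only if the KKT conditions, with the gradient of the objective deleted, hold there with a nonzero multiplier vector.

**Corollary 4.3** *If a feasible point $x^*$ of* (1) *satisfies MPCC-MFCQ, then there is an $\varepsilon>0$ such that, for $0<t\le\varepsilon$, standard MFCQ holds at every feasible point $x$ of $R(t)$ with $\|x-x^*\|\le\varepsilon$.*

**Proof.** Otherwise MFCQ fails at feasible points $x^k\to x^*$ of programs $R(t_k)$ with $t_k\downarrow0$. Apply the computation in Lemma 3.1 to the nonzero multiplier vectors given by the dual form. This yields vectors $w^k$ with $\rho^k=0$ that satisfy (3) and (5). They are nonzero because $\gamma_i^k\nu_i^k=(\delta_i^kt_k)^2$. As in the proof of Theorem 4.1, the vectors $w^k/\|w^k\|$ have an accumulation point with $\rho>0$. This contradicts $\rho^k=0$. □

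## 5 An Example

The problem `scholtes4`, which is solved numerically in [2], shows how the identity works:

$$
\min\ x_1+x_2-x_3\quad\text{s.t.}\quad x_3-4x_1\le0,\quad x_3-4x_2\le0,\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0.
$$

At the origin, MPCC-MFCQ holds with $d=(0,0,-1)^T$. The point $(t,t,4t)^T$ is stationary for $R(t)$, with $\lambda=(\tfrac12,\tfrac12)^T$ and the multiplier $1/t$ for the constraint $x_1x_2\le t^2$. In Lemma 3.1 we get $s=0$, $\delta=-1/t$, and $\gamma=\nu=-1$, so each expression in (5) equals $t^2$. The multiplier $\delta$ diverges as $t\downarrow0$. This does no harm, because $\delta$ occurs in neither (3) nor (5). The constant vector $(\lambda,\gamma,\nu)$ certifies that the origin is C-stationary.

## 6 Final Remarks

Under MPCC-MFCQ, the convergence theorem for the Lin–Fukushima method needs only complementary slackness, in the form (5), and compactness of the unit sphere. The constraint qualification is used once, to exclude $\rho=0$. Without it, the proof still gives a nonzero $w$ with $\rho\ge0$ that satisfies (3) and (4) at the limit point. We have not addressed the question, raised in [2], of which weaker constraint qualifications guarantee C-stationarity.
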